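# Oracle complexity of minimization on arbitrary domains, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the objective are needed to find an $\varepsilon$-stationary point on a known closed subset of $\mathbb R^n$, when all other work is free. Suppose that the $p$th derivative is $L$-Lipschitz, the initial gap is at most $\Delta$, and an evaluation returns all derivatives up to order $q$. Here $1\le q<p$ are fixed and $d=p-q$. A regularization/trust-region scheme needs $O(N)$ evaluations on every closed set, where
$$N=n^{d}+n^{d(d+1)/(2p)}L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}.$$
Conversely, if $N$ is large and $n$ exceeds a fixed power of $\log N$, there is a compact convex set on which every randomized algorithm needs $N/(\log N)^{O(1)}$ evaluations. In this range, the rate $n+\sqrt n\,\varepsilon^{-3/2}$ of lazy finite-difference Newton methods is therefore optimal under convex constraints, up to logarithms. The hard sets are specially constructed and have exponentially long descriptions. An application to least squares with clustered singular values is included.

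*Keywords:* Arbitrary domains; Oracle complexity; Trust-region method; Lazy derivative updates; Lower bounds

## 1. Introduction

In many applications the objective function is expensive to evaluate, while the constraints are known in advance. We consider the problem
$$\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma, \tag{1}$$
where $\Gamma\subseteq\mathbb R^n$ is closed. A point $x\in\Gamma$ is *$\varepsilon$-stationary* if $\langle\nabla f(x),v\rangle\ge-\varepsilon\|v\|$ for every $v$ in the Bouligand tangent cone of $\Gamma$ at $x$.

Francisco, Viloche Bazán and Weber Mendonça [10] solve (1) through the subproblems
$$\text{minimize } \nabla f(x_k)^T(x-x_k)+\tfrac12(x-x_k)^T(B_k+\rho_kA_k)(x-x_k)\quad\text{s.t. } x\in\Gamma, \tag{2}$$
combined with the non-monotone rule of Zhang and Hager [17]. They prove that accumulation points are stationary. They also point to three sources of speed: non-monotone steps, a good choice of $B_k$, and Krylov approximations, which work well in their Procrustes experiments when the singular values are clustered. We ask how much any such device can achieve if all computations involving only $\Gamma$, such as (2), are free.

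An *oracle call of order $q$* returns $f(x),Df(x),\dots,D^qf(x)$ at any chosen $x\in\mathbb R^n$. An algorithm knows $\Gamma$, a point $x_0\in\Gamma$ and the problem constants, and it may be randomized. It *solves* a family of objectives with $k$ calls if, for each member, it makes at most $k$ calls and returns an $\varepsilon$-stationary point with probability at least $1/2$.

Let $D^pf$ be $L$-Lipschitz, let $f(x_0)-\inf_\Gamma f\le\Delta$, and put
$$d=p-q,\qquad \beta=\frac{d(d+1)}{2p},\qquad N=n^d+n^{\beta}L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}. \tag{3}$$
For fixed $1\le q<p$, we prove that $O(N)$ calls suffice on every closed set (Theorem 2). The main result, Theorem 7, is that $N/(\log N)^C$ calls are necessary on some compact convex set, provided that $N\ge C$ and $n\ge(\log N)^C$. For gradient oracles, $\beta=(p-1)/2$.

If $p=2$, $q=1$ and the gradient is also $L_1$-Lipschitz, the same statements hold with $N$ replaced by
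$$N'=\min\Big\{\frac{L_1\Delta}{\varepsilon^2},\ n+\frac{\sqrt{nL}\,\Delta}{\varepsilon^{3/2}}\Big\}, \tag{4}$$
as long as $N'\ge C$. So no acceptance rule, and no way of building $B_k$ from gradients, improves on (4) by more than logarithms in the worst case.

For $q=p$, the order $\varepsilon^{-(p+1)/p}$ is known to be attainable and sharp [1–3]. Reusing a Hessian over many iterations goes back to Shamanskii [13], and its global complexity was studied in [7]. Doikov and Grapiglia obtained $O(n+\sqrt n\,\varepsilon^{-3/2})$ gradient evaluations, allowing convex constraints [8, Corollary 4.6], and the factor $n^{1/p}$ for $q=p-1$ [9]. Our algorithm applies their idea on $d$ time scales.

Without constraints, better rates are available for $p=2$ and $q=1$. These include $n^{1/4}\varepsilon^{-13/8}$ when the gradient is also Lipschitz [11] and, up to logarithms, $n+n^{1/3}\varepsilon^{-3/2}$ [4]. See [15,18] for related lower bounds. Our results show that these rates do not extend to general convex domains. An $\Omega(\varepsilon^{-2})$ barrier for constrained problems with higher-order smoothness is reported in [19], so we do not claim that barrier as new. Lower bounds in fixed dimension appear in [20,21]. To our knowledge, the sharp joint dependence on $n$ and $\varepsilon$ under constraints was not known.

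The lower bound draws on several existing ideas: chain functions [2], signals hidden in Gaussian matrices [14], quiet planting [12], soft covering [16], and the method of mixtures for martingales [5].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the lower bound and its application to least squares. Section 5 gives some conclusions.

As to notation, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a multilinear form. Tensor product spaces carry the Euclidean inner product, whose norm is written $|\cdot|$. The letters $C$ and $c_0$ denote positive constants that depend only on $p$ and may change from line to line.

## 2. Model algorithm

In this section and the next we allow $q=p$. We may assume $L>0$, since $L=0$ can be replaced by the value for which the second term of $N$ equals one. Define
$$s=\Big(\frac{\varepsilon}{2^{d+3}n^{d(d+1)/2}L}\Big)^{1/p},\qquad M_{d+1}=L,\qquad M_i=2n^isM_{i+1}\quad(0\le i\le d).$$
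Then $M_0s^{q-1}=\varepsilon/4$.

**Algorithm 1.** Start from $x_0\in\Gamma$ and set $k\leftarrow0$.

**Step 1.** Let $i_k$ be the largest $i\le d$ such that $n^i$ divides $k$. Call the oracle at $x_k$. For $1\le i\le i_k$, compute a symmetric finite-difference approximation of $D^{q+i}f(x_k)$ with error at most $M_i/2$.

**Step 2.** Let $P_k$ be the polynomial of degree at most $p$ whose derivatives at $x_k$ are those of Step 1 up to order $q+i_k$, and those of $P_{k-1}$ in higher orders.

**Step 3.** Let $x_{k+1}$ be a global solution of
$$\text{minimize } P_k(x)+\frac{3\varepsilon}{8s}\|x-x_k\|^2\quad\text{s.t. } x\in\Gamma,\ \|x-x_k\|\le s.$$

**Step 4.** If $\|x_{k+1}-x_k\|<s$, return $x_{k+1}$. Otherwise set $k\leftarrow k+1$ and go to Step 1.

Since $i_0=d$, no earlier model is needed at $k=0$.

In Step 1, a partial derivative of order $i$ of $D^qf$ involves at most $i$ coordinates. We obtain it by differentiating a tensor-product interpolant on at most $(d+1)^i$ points of mesh $\vartheta$. This rule is exact for polynomials of degree $d$. Its error is therefore at most $L\vartheta^{d+1-i}$ times a known constant depending on $n$ and $p$. Hence any prescribed accuracy costs at most $Cn^i$ calls.

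## 3. Complexity analysis

We use the following assumptions.

**A1.** $f\in C^p(\mathbb R^n)$ and $D^pf$ is $L$-Lipschitz.

**A2.** $f(x_0)-\inf_\Gamma f\le\Delta$.

**Lemma 1.** *Under A1, $\|\nabla f(x)-\nabla P_k(x)\|\le\varepsilon/4$ whenever $\|x-x_k\|\le s$.*

**Proof.** We show by downward induction on $i$ that $\|D^{q+i}(f-P_k)\|\le M_i$ on this ball, for all $k$. The map $D^{q+i}(f-P_k)$ is $M_{i+1}$-Lipschitz there, by A1 if $i=d$ and by the induction hypothesis otherwise.

Let $k'\le k$ be the last multiple of $n^i$. At iteration $k'$, the error at $x_{k'}$ is at most $M_i/2$. The later updates, up to iteration $k$, do not alter the model's derivative of order $q+i$. The path from $x_{k'}$ to $x$ through the iterates has length at most $n^is$. Thus the error at $x$ is at most $M_i/2+n^isM_{i+1}=M_i$.

The derivatives of $f-P_k$ up to order $q$ vanish at $x_k$. Hence its gradient is bounded on the ball by $M_0s^{q-1}=\varepsilon/4$. □

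**Theorem 2.** *Let $1\le q\le p$. Under A1 and A2, on any closed set, Algorithm 1 returns an $\varepsilon$-stationary point after at most $CN$ oracle calls.*

**Proof.** At termination the trust region is inactive, and the gradient of the regularization term has norm at most $3\varepsilon/4$. The optimality of $x_{k+1}$ and Lemma 1 show that $x_{k+1}$ is $\varepsilon$-stationary.

At every other iteration,
$$f(x_{k+1})-f(x_k)\le-3\varepsilon s/8+\varepsilon s/4=-\varepsilon s/8 .$$
So there are $k_*\le1+8\Delta/(\varepsilon s)$ iterations. Their cost is at most $C\sum_{i=0}^dn^i\lceil k_*/n^i\rceil\le C(k_*+n^d)\le CN$. □

## 4. Lower bound

From now on $1\le q<p$. The hard instances contain a chain of secret vectors, called *pointers*, each chosen from a large public list. Noisy tensors map each pointer to the next, and each oracle call advances only one step along the chain. The noise is negligible on the convex hull of the lists. There we build a function that has a descent direction until the end of the chain is reached. A binary counter allows the same variables to be reused along the way.

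The construction depends on a sufficiently large integer $J$ and on an integer $h\ge0$. We write $a\lesssim b$ for $a\le J^Cb$. Three parameters $\kappa$, $2^g$ and $1/\delta$, with $g$ a positive integer, will be fixed in Lemma 5. All three are $\lesssim1$, and $\delta\le1/J$. Put
$$\Lambda=J^{p+1}2^h,\qquad D=\lceil J\Lambda/\delta^2\rceil,\qquad \delta_0=\sqrt{\Lambda/D}.$$
Thus $D\lesssim2^h$, and $C\delta_0\le\delta$ for large $J$.

### 4.1. Pointers and tensors

Number the nodes of the complete binary tree of height $J$ by $1,\dots,T=2^{J+1}-1$ in post-order (left subtree, right subtree, root). Let $j(t)$ be the height of $t$, with leaves at height zero. Let $\operatorname{Left}(t)$ consist of the left siblings of $t$ and of its ancestors. The subtree of $t$ is an interval ending at $t$. The number just before that interval is $\max(\operatorname{Left}(t)\cup\{0\})$.

Two nodes share a *register* if they have the same height and are both left children or both right children. The root has its own register. So does an extra node $0$ of height zero, whose register is also called $0$. There are $m=2J+2$ registers. We write $r(t)$ for the register of $t$ and $j(r)$ for its height.

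For $0\le l<p$, define $\sigma_l(t)=t$ if $t=0$ or $(d-l)h<j(t)+g$. Otherwise, $\sigma_l(t)$ is the last node before $t$ of height at least $(d-l)h$, or $0$ if there is none. In this second case, $\sigma_l(t)$ immediately precedes the subtree of the ancestor of height $(d-l)h$, whenever that ancestor exists. This gives the following properties.

* **(T1)** $\sigma_0(t)\le\dots\le\sigma_{p-1}(t)=t$. Moreover, $\sigma_l(t)=t$ for $l\ge d$, and $t-\sigma_l(t)<2^{(d-l)h+1}$ for $l<d$.
* **(T2)** If $\sigma_l(t)\notin\{0,t\}$, then its height is at least $j(t)+g$, and it lies in $\operatorname{Left}(a)$ for a proper ancestor $a$ of $t$.
* **(T3)** If $\sigma_0(t)\ne0$, then $j(\sigma_0(t))\ge j(\sigma_l(t))\ge(d-l)h-g$ for all $l$. If $dh\ge J+g$, then $\sigma_0(t)=0$ for all $t$.

A *code* consists of $\mathcal C_0=\{u_0\}$ and disjoint sets $\mathcal C_1,\dots,\mathcal C_{T+1}\subset\mathbb R^D$ of $\lceil e^\Lambda\rceil$ *codewords* each. Let $\nu_t$ be the uniform law on $\mathcal C_t$, and let $\mu=\mathcal N(0,I/D)$. The pointers $u_t\sim\nu_t$ are independent. For $0\le t\le T$, put
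$$a_t=u_{\sigma_1(t)}\otimes\dots\otimes u_{\sigma_{p-1}(t)}.$$
For each $\gamma\in\{0,\dots,T\}$, apply Gram–Schmidt, in increasing order of $t$, to the $a_t$ with $\sigma_0(t)=\gamma$. Call the results $\tilde a_t$, with $\tilde a_t=0$ in case of linear dependence.

Let $Z_\gamma\in(\mathbb R^D)^{\otimes p}$ be independent standard Gaussian tensors. Write $Z[a]\in\mathbb R^D$ for the contraction of the first $p-1$ slots with $a$. For a constant $\rho\in(0,1/2]$, fixed in Lemma 4, define
$$H_\gamma=\frac{Z_\gamma}{\rho\sqrt D}+\sum_{t:\,\sigma_0(t)=\gamma}\tilde a_t\otimes\Big(u_{t+1}-\frac{1-\sqrt{1-\rho^2}}{\rho\sqrt D}\,Z_\gamma[\tilde a_t]\Big). \tag{5}$$
The subtracted term removes exactly the variance that a pointer with law $\mu$ would add.

**Lemma 3.** *There is a code with the following properties.*

(i) *All codewords satisfy $|\langle c,c'\rangle-\mathbf 1_{c=c'}|\le C\delta_0$.*

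(ii) *$|\nu_t(P>0)-\mu(P>0)|\le e^{-\Lambda/3}$ for all $t\ge1$ and all polynomials $P$ of degree at most $2p$.*

(iii) *With probability at least $0.9$, for all $\gamma$ and all codewords $c_1,\dots,c_p$, we have $\|H_\gamma\|\le C$ and*
$$\Big|H_\gamma(c_1,\dots,c_p)-{\sum_t}'\langle\tilde a_t,c_1\otimes\dots\otimes c_{p-1}\rangle\langle u_{t+1},c_p\rangle\Big|\le C\delta_0 .$$
*The sum runs over those $t$ with $\sigma_0(t)=\gamma$ and $u_{t+1}\in\{c_1,\dots,c_p\}$.*

**Proof.** Draw all codewords independently from $\mu$. There are at most $e^{2\Lambda}$ of them, so Gaussian tail bounds give (i) with probability $1-o(1)$ as $J\to\infty$.

For a class of sets of VC dimension $V$ and $k$ samples, the largest discrepancy exceeds $a$ with probability at most $8(k+1)^Ve^{-ka^2/32}$ [6, Chapters 12–13]. The sets in (ii) have $V\le(D+1)^{2p}$, which is polynomial in $\Lambda$. Thus (ii) also holds with probability $1-o(1)$.

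For (iii), fix the positions of the pointers and of $c_1,\dots,c_p$ in the lists, and condition on $u_0$ and the vectors $c_i$. Given all pointers, the part of $H_\gamma(c_1,\dots,c_p)$ involving $Z_\gamma$ is centered Gaussian, with variance at most $\prod_i\|c_i\|^2/(\rho^2D)$.

The terms $\langle\tilde a_t,c_1\otimes\dots\otimes c_{p-1}\rangle\langle u_{t+1},c_p\rangle$ omitted from the primed sum are conditionally Gaussian martingale increments, because $\tilde a_t$ depends only on $u_0,\dots,u_t$. By Bessel's inequality, their total conditional variance is at most $\prod_i\|c_i\|^2/D$. A union bound over $e^{C\Lambda}$ choices gives the displayed estimate.

The same argument for fixed unit vectors, applied over a $1/(2p)$-net of the sphere, gives $\|H_\gamma\|\le C$. Both estimates hold with probability $1-o(1)$. By Markov's inequality, most codes satisfy (iii). □

Fix such a code, and consider the following game. In round $i=1,\dots,T+1$, a player names at most $m$ *test vectors* in $\mathbb R^D$. For each $\gamma\le i$, the player also names at most $(2m)^pD^q$ linear functionals of $H_\gamma$. Then $u_i$ is disclosed, and after that the values of the functionals are disclosed. The player knows the code and may use all earlier information.

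**Lemma 4.** *If $\rho$ is a sufficiently small constant, then for every deterministic player the following hold with probability at least $0.99$:*

(i) *$|\langle u_i,y\rangle|\le\|y\|/2$ for every $i$ and every test vector $y$ named in rounds $1,\dots,i$;*

(ii) *$|\tilde a_t-a_t|\le C\delta_0$ for all $t$.*

**Proof.** *A Gaussian estimate.* Let $1\le k<p$, and let $0\preceq M\preceq2^pI$ act on $(\mathbb R^D)^{\otimes k}$. We claim that, outside a set of $\mu$-measure $e^{-\Lambda}$,
$$\langle u^{\otimes k},Mu^{\otimes k}\rangle\le C\big(D^{-k}\operatorname{tr}M+\delta_0^2\big). \tag{6}$$
The entries of $u^{\otimes k}$ with distinct indices have second-moment matrix at most $k!D^{-k}I$. The other entries have total second moment at most $C/D$. So the mean of the left side is at most $C(D^{-k}\operatorname{tr}M+1/D)$. Its square root is $C$-Lipschitz on the ball $\|u\|\le2$, whose complement has measure at most $e^{-D/2}$. Gaussian concentration, applied after projecting $u$ onto that ball, proves (6).

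*The good events.* Let $\mathcal S_{\gamma,i}$ be spanned by the functionals of $H_\gamma$ named up to round $i$, and by the spaces $a_t\otimes\mathbb R^D$ with $t<i$ and $\sigma_0(t)=\gamma$. This space is known before $u_i$ is disclosed. It is zero for $i<\gamma$, and its dimension grows by at most $CJ^pD^q$ per round.

Fix $t\ge1$ and put $\gamma=\sigma_0(t)$. During rounds $1,\dots,t$, we track
$$\omega_t=\operatorname{tr}\big(\Pi\,(R_1\otimes\dots\otimes R_{p-1}\otimes I/D)\big).$$
Here $\Pi$ projects onto the current space $\mathcal S_{\gamma,i}$. The factor $R_l$ is $u_{\sigma_l(t)}u_{\sigma_l(t)}^T$ if that pointer is already known, and $I/D$ otherwise. Initially $\omega_t=0$, and it changes in two ways.

First, the space grows. If $l$ factors are known, one round adds at most $CJ^pD^qD^{l-p}=CJ^pD^{l-d}$. This happens only when $l<d$ and $\sigma_l(t)\le i\le t$. By (T1), these increments total at most
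$$CJ^p\sum_{l<d}(2^h/D)^{d-l}\le\delta_0^2 .$$

Second, a pointer $u_i$ occupying $k$ factors is disclosed. This changes $\omega_t$ from $D^{-k}\operatorname{tr}M$ to $\langle u_i^{\otimes k},Mu_i^{\otimes k}\rangle$, for a matrix $0\preceq M\preceq2^pI$ determined beforehand. There are fewer than $p$ such changes.

Call $u_i$ *good* if it satisfies (6) for all these matrices, as $t$ varies, and also satisfies the inequalities in (i). These are $e^{O(J)}$ polynomial inequalities of degree at most $2p$. Each fails with $\mu$-probability at most $e^{-\Lambda}$. By Lemma 3(ii), whatever the history,
$$\nu_i(\text{not good})\le e^{O(J)-\Lambda/3}. \tag{7}$$

Let $\mathcal G_t$ be the event that $u_1,\dots,u_t$ are good. On $\mathcal G_t$, at the end of round $t$,
$$\omega_t=\frac1D\sum_{k=1}^D|\Pi(a_t\otimes e_k)|^2\le C_*\delta_0^2,$$
where $C_*$ does not depend on $\rho$. In particular, the projection of $a_t$ onto the span of its Gram–Schmidt predecessors has squared norm at most $C_*\delta_0^2$. Since $|a_t|=1+O(\delta_0)$, we obtain (ii) for this $t$, and also
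$$\sum_{k=1}^D|\Pi(\tilde a_t\otimes e_k)|^2\le2C_*\Lambda . \tag{8}$$
For $t=0$ both statements hold with $\Pi=0$. It remains to show that $\mathcal G_{T+1}$ is likely.

*Adding one pointer at a time.* Let $\mathbb P_t$ be the law of the game when only the summands with index less than $t$ are kept in (5). Then $\mathbb P_{T+1}$ is the true law and $\mathbb P_0(\mathcal G_0)=1$. Since $\Lambda\ge J^3$, it suffices to prove
$$\mathbb P_{t+1}(\mathcal G_{t+1})\ge\mathbb P_t(\mathcal G_t)-2e^{-\Lambda/20}. \tag{9}$$

Condition on $u_1,\dots,u_t$. We may suppose $\tilde a_t\ne0$, since otherwise $\mathcal G_t$ fails. Put $\xi=\rho\sqrt D\,H_\gamma[\tilde a_t]$, where $\gamma=\sigma_0(t)$. Under $\mathbb P_t$, this vector is standard Gaussian and independent of the rest of the tensors. Under $\mathbb P_{t+1}$ with $u_{t+1}=u$, the only change is that $\xi\sim\mathcal N(\rho\sqrt D\,u,(1-\rho^2)I)$.

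Under $\mathbb P_t$, each answer about $H_\gamma$ in rounds $1,\dots,t$ is, up to a known shift, a linear measurement of $Z_\gamma$ along a direction in $\mathcal S_{\gamma,t}$. Orthonormalize these directions successively. This gives predictable directions $Y_k$ and conditionally standard Gaussian answers $\alpha_k$. Given the answers, $\xi\sim\mathcal N(\hat\xi,I-B)$, where
$$\hat\xi=\sum_k\alpha_kY_k[\tilde a_t],\qquad B=\sum_kY_k[\tilde a_t]\,Y_k[\tilde a_t]^T\preceq I .$$
Put $v=\rho\hat\xi$ and $\Sigma=\rho^2B\preceq I/4$. By (8), $\operatorname{tr}\Sigma\le2\rho^2C_*\Lambda$ on $\mathcal G_t$.

Let $\ell(u)$ be the likelihood ratio of the answers in rounds $1,\dots,t$ under $\mathbb P_{t+1}(\cdot\mid u_{t+1}=u)$, relative to $\mathbb P_t$. The density ratio of $\mathcal N(\rho w,(1-\rho^2)I)$ to $\mathcal N(0,I)$ at $\xi$ is symmetric in $w$ and $\xi$. Averaging over the conditional law of $\xi$, we find that $\ell(u)$ is the density ratio of $\mathcal N(v,I-\Sigma)$ to $\mathcal N(0,I)$ at $\sqrt D\,u$. Thus $\log\ell$ is quadratic, $\int\ell\,d\mu=1$, and
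$$\int\ell^2d\mu=\det(I-\Sigma^2)^{-1/2}\exp\big(v^T(I+\Sigma)^{-1}v\big)\le\exp\big(\operatorname{tr}\Sigma+\|v\|^2\big).$$

For every fixed $w$, we have the martingale identity $\mathbb E_t\exp(\langle w,v\rangle-w^T\Sigma w/2)=1$. Integrating it over $w\sim\mathcal N(0,4I)$ gives $\mathbb E_t\exp(\|v\|^2-2\operatorname{tr}\Sigma)\le1$. Choose $\rho$ with $6\rho^2C_*\le1/20$. Then
$$\mathbb E_t\Big[\mathbf 1_{\mathcal G_t}\int\ell^2d\mu\Big]\le e^{\Lambda/20}. \tag{10}$$

Finally, apply Lemma 3(ii) to the superlevel sets of $\min\{\ell,e^{\Lambda/10}\}$, and use (7). This yields
$$\int_{\rm good}\ell\,d\nu_{t+1}\ge1-e^{-\Lambda/10}\int\ell^2d\mu-e^{O(J)+\Lambda/10-\Lambda/3}.$$
Since $\mathbb P_{t+1}(\mathcal G_{t+1})=\mathbb E_t\big[\mathbf 1_{\mathcal G_t}\int_{\rm good}\ell\,d\nu_{t+1}\big]$, inequality (10) gives (9). □

Call an outcome *regular* if, for all $\gamma$ and all codewords, $\|H_\gamma\|\le C$ and $H_\gamma(c_1,\dots,c_p)$ is within $\delta$ of
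$$\begin{cases}\langle u_{t+1},c_p\rangle&\text{if, for some }t,\ \gamma=\sigma_0(t)\text{ and }c_l=u_{\sigma_l(t)}\text{ for }1\le l<p,\\ 0&\text{otherwise.}\end{cases} \tag{11}$$
By Lemma 3(i), Lemma 3(iii) and Lemma 4(ii), the outcome is regular with probability at least $0.89$.

### 4.2. A function without early stationary points

Let $K$ be the convex hull of $0$ and all codewords. For $y\in K$, every $\langle c,y\rangle$ lies in $[-\delta,1+\delta]$, and at most one exceeds $0.6$. Each register carries two variables $y_r,z_r\in K$, except that $y_0=u_0$ is constant. Put $s_t=\langle u_t,y_{r(t)}\rangle$.

Let $\psi(s)=(s-0.9)_+^4$ and $\phi(s)=(s-0.92)_+^4$. Let $\theta$ be smooth and nondecreasing, with $\theta=0$ below $0.94$ and $\theta=1$ above $0.96$. Define
$$\psi_t=\sum_{c\in\mathcal C_t}\psi(\langle c,y_{r(t)}\rangle),$$
and define $\phi_t$ and $\theta_t$ in the same way.

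Let $\zeta:\mathbb R^D\to[0,1]$ be a smooth radial function, equal to $1$ for $\|v\|^2\le0.3$ and to $0$ for $\|v\|^2\ge0.4$. The functions $\zeta(\cdot-c)$ have disjoint supports. Moreover, $\zeta(y-c)=1$ if $y\in K$ and $\langle c,y\rangle\ge0.9$. Put $A(y)=\sum_c\zeta(y-c)c$, summing over all codewords.

Let $\eta=1/J$ and $E_t=E_{r(t)}=(2+4\eta)^{j(t)}$, so that $2^{j(t)}\le E_t\le e^22^{j(t)}$. Given numbers $\pi_t\in[0,1]$, define
$$U_t=(1-\theta_t)(V_t+\eta E_t\pi_t)+(1+\eta)E_t\theta_t+\eta E_t\phi_t. \tag{12}$$
Here $V_t=0$ for a leaf, and $V_t=U_{t'}+\theta_{t'}U_{t''}$ if $t$ has left child $t'$ and right child $t''$. By induction, $0\le V_t\le E_t$ and $0\le U_t\le(1+2\eta)E_t$. In particular, $\partial U_t/\partial\theta_t\ge0$. Expanding (12),
$$U_T=\sum_{t=1}^Tw_tE_t\big[\eta(1-\theta_t)\pi_t+(1+\eta)\theta_t+\eta\phi_t\big],\qquad w_t=\prod_{a}(1-\theta_a)\prod_{a'\in\operatorname{Left}(t)}\theta_{a'}, \tag{13}$$
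where $a$ runs over the proper ancestors of $t$.

**Remark 1.** The weight $w_t$ has at most $2J$ factors, all from registers of height at least $j(t)$. Near any point, at most $m$ of the $\psi_t$ and at most $m(J+1)$ of the $w_t$ are nonzero. Indeed, $t$ is determined by its height and by the node preceding its subtree. If $w_t\neq0$, that node is $0$ or has $\theta\ne0$.

Now set
$$\lambda_t=\prod_{l:\,\sigma_l(t)\ne t}\zeta\big(y_{r(\sigma_l(t))}-u_{\sigma_l(t)}\big),\qquad \pi_t=\frac{1+\lambda_{t-1}\psi(s_{t-1})s_t}{3},$$
and consider the noiseless function
$$F^\circ=-U_T+\kappa\sum_{t=0}^TE_t\big[\psi_t-\lambda_t\psi(s_t)\langle u_{t+1},z_{r(t)}\rangle\big]. \tag{14}$$
The first term rewards progress along the chain. The second penalizes codewords that are not pointers.

We can write $F^\circ=G-\sum_t\lambda_t\psi(s_t)\langle u_{t+1},b_t\rangle$, where
$$G=-U_T\big|_{\pi\equiv1/3}+\kappa\sum_tE_t\psi_t,\qquad b_t=\kappa E_tz_{r(t)}+\frac\eta3E_{t+1}w_{t+1}(1-\theta_{t+1})\,y_{r(t+1)} .$$
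The second term of $b_T$ is omitted. The functions $G$, $A$ and $\psi_tb_t$ depend on the code, but not on which codewords are pointers. With $r_l=r(\sigma_l(t))$, the function we actually use is
$$F=G-\sum_{t=0}^T\ \sum_{\gamma:\,r(\gamma)=r_0}\zeta(y_{r_0}-u_\gamma)\,H_\gamma\big(A(y_{r_1}),\dots,A(y_{r_{p-1}}),\psi_tb_t\big). \tag{15}$$

**Lemma 5.** *The parameters $\kappa,g,\delta$ can be chosen so that the following holds for every regular outcome. At each point with $s_T<0.96$, there are a register $r\ne0$ and a displacement $e$ of $y_r$ or $z_r$ to another point of $K$ such that $DF[e]\le-\eta^4E_r/(2\kappa)$.*

**Proof.** Call a term *negligible* if its absolute value is at most $J^C\kappa(\delta+2^{-g})E_r$, with $C$ independent of $\kappa,g,\delta$.

Replacing the tensors in (15) by the values (11) gives $F^\circ$. Locally, $A$ and its derivative are bounded multiples of one codeword, and $b_t$ is a combination of points of $K$. Each of the two parts of a summand has size $\kappa E_t$ or $E_{t+1}$, and involves only moving registers with $E_r$ at least a constant multiple of $E_t$ or $E_{t+1}$, respectively. By Remark 1, $D(F-F^\circ)[e]$ is negligible.

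By (T2), $\lambda_t$ depends on $y_r$ only if $j(t)\le j(r)-g$. Hence the derivatives of the $\lambda_t$ also contribute a negligible amount. Once $\kappa$ is fixed, we choose $g$ and $\delta$ so that all negligible terms total at most $\eta^4E_r/(2\kappa)$. It therefore suffices to show $DF^\circ[e]\le-\eta^4E_r/\kappa$ up to negligible terms, with the $\lambda_t$ held constant.

*Case 1: $\langle c,y_{r(t)}\rangle\ge0.92$ for some $t$ and some $c\in\mathcal C_t\setminus\{u_t\}$.* Take $r=r(t)$ and $e=-y_r$. The penalty in (14) has derivative at most $-c_0\kappa E_r$. The terms of (13) that involve $y_r$ have height at most $j(r)+1$. By Remark 1, $|DU_T[e]|\le J^{C_1}E_r$ for a constant $C_1$. The choice $\kappa=J^{C_1+1}$ settles this case.

*Case 2: there is no such codeword.* Then $\theta_t=\theta(s_t)$ and $\phi_t=\phi(s_t)$ near the point, for all $t$. Starting from the root, we descend the tree while maintaining
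$$s_t<0.96,\qquad s_a<0.94\ \text{ for proper ancestors }a,\qquad s_{a'}\ge0.96\ \text{ for }a'\in\operatorname{Left}(t).$$
We stop when $s_t\ge0.94$ or $s_{t-1}\ge0.96$. A leaf always meets this test, since then $t-1\in\operatorname{Left}(t)\cup\{0\}$. If we do not stop, the right child $t-1$ has $s_{t-1}<0.96$. We then pass to the left child if its value of $s$ is below $0.96$, and to the right child otherwise.

Let $t$ be the final node, $r=r(t)$ and $e=u_t-y_r$. Then $\langle u_t,e\rangle\ge0.03$. Also $\lambda_t=\lambda_{t-1}=1$ by (T2), because every proper ancestor of $t-1$ is $t$ or an ancestor of $t$.

Proper ancestors of $t$ have $\theta=0$, and members of $\operatorname{Left}(t)$ have $\theta=1$. By (12), $U_T$ therefore depends on $y_r$ only through $\theta_t,\phi_t,\pi_t$ and $\pi_{t+1}$, and it is nondecreasing in each of them. Since $s_{t+1}\ge-\delta$, any adverse contribution of $\pi_{t+1}$ is negligible. Up to that term,
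$$DU_T[e]\ge0.03\,\eta E_r\Big[\phi'(s_t)+\tfrac13(1-\theta_t)\psi(s_{t-1})\Big]\ge c_0\eta E_r,$$
where the last inequality follows from the stopping test.

It remains to examine the penalty in register $r$. It has zero derivative unless $\langle c,y_r\rangle>0.9$ for some codeword $c$. If $c\ne u_t$, then $\langle c,e\rangle<0$, and the coefficient of $\psi(\langle c,y_r\rangle)$ is at least $-\delta\kappa E_r$. So any increase is negligible.

If $c=u_t$, the penalty equals $\kappa E_r\psi(s_t)\tau$, where $\tau=1-\langle u_{t+1},z_r\rangle$. Suppose first that $\psi(s_t)\tau\le\eta^4/\kappa^2$. Since $\psi'\le4\sqrt\psi$, the derivative of the penalty is at most $C\eta^2E_r$, and $e$ works for large $J$. Otherwise we move $z_r$ towards $u_{t+1}$ instead. Up to a negligible term, the derivative is then $-\kappa E_r\psi(s_t)\tau\le-\eta^4E_r/\kappa$. □

### 4.3. Convex domains and the main theorem

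The next lemma moves all the known nonlinear functions from the objective into the domain.

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $J$ be large, $h\ge0$, $w\ge J^{C_0}$ and $n\ge w2^h$. Then there are a compact convex set $\Gamma\subset\mathbb R^n$, a point $x_0\in\Gamma$ and a family of objectives satisfying A1 and A2 with*
$$L=w\,2^{-hd(d+1)/2},\qquad\Delta=w2^J,$$
*that no algorithm solves with $2^J$ calls for $\varepsilon=1/w$. If $2^{dh}\ge w2^J$, the objectives are polynomials of degree at most $p$. If $p=2$, they satisfy $\|\nabla^2f\|\le w$ on $\mathbb R^n$.*

**Proof.** *Rescaling.* Use the variables $x=(2^{j(r)}y_r,2^{j(r)}z_r)_r$, with the constant $y_0$ omitted. They range over a polytope $X$. By Lemma 5, wherever $s_T<0.96$, the function $F$ has a feasible unit direction of slope at most $-\varepsilon_0$, where $\varepsilon_0=\eta^4/(6\kappa)$.

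Call $(r_0,\dots,r_{p-1})$ the *type* of $t$. There are at most $m^p$ types. Let $\Xi(x)$ list the vectors $2^{j(r)}A(y_r)$ for $r\ne0$ and, for each type, the sum of $\psi_tb_t$ over the nodes of that type. By Remark 1, the first and second derivatives of $G$ and $\Xi$ are $\lesssim1$ on $X$.

Introduce independent variables $v=(v_r,v_{\rm type})$ for the components of $\Xi$. They range over a product $Y$ of balls, of radii $\lesssim2^{j(r)}$ and $\lesssim2^{j(r_{p-1})}$ respectively, that contains the unit neighborhood of $\Xi(X)$. Put $v_0=u_0$. Let $\Phi(x,v)$ be the sum, over all types, of
$$-\sum_{\gamma:\,r(\gamma)=r_0}\zeta(y_{r_0}-u_\gamma)\,H_\gamma\big(2^{-j(r_1)}v_{r_1},\dots,2^{-j(r_{p-1})}v_{r_{p-1}},v_{\rm type}\big). \tag{16}$$
If $r_0\neq0$, we multiply (16) by a smooth cutoff in its $v$-variables, at a scale $J^C2^{j(r_0)}$. By (T3), this cutoff can be taken equal to one on $Y$.

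Then $F(x)=G(x)+\Phi(x,\Xi(x))$ on $X$. For regular outcomes, on $X\times Y$, we have $|G|,|\Phi|\lesssim2^J$, and the first two derivatives of $\Phi$ are $\lesssim1$.

*Global smoothness.* If $r_0=0$, then (16) is a polynomial of degree at most $p$. Otherwise put $R=2^{j(r_0)}$. With its cutoff, (16) has the form
$$\Big(\prod_{l=1}^{p-1}2^{-j(r_l)}\Big)R^p\,\Theta\big((x,v)/R\big).$$
The derivatives of $\Theta$ up to order $p+1$ are $\lesssim1$ everywhere, because the bumps have disjoint supports. By (T3), the derivative of order $p+1$ of this term is
$$\lesssim\prod_{l=0}^{p-1}2^{-j(r_l)}\lesssim2^{-hd(d+1)/2}.$$
If $2^{dh}\ge w2^J$, then $dh\ge J+g$ for large $C_0$, so only $r_0=0$ occurs. For $p=2$, the same formulas give $\|\nabla^2\Phi\|\lesssim1$ everywhere.

*The domain.* Let $1\le P\lesssim1$ bound the first two derivatives of $G$, $\Xi$ and $\Phi$ on $X\times Y$, for all regular outcomes. Put $\varepsilon_1=\varepsilon_0/(4P^2)$ and
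$$\hat G(x,v)=G(x)+4P\sqrt{\varepsilon_1^2+\|v-\Xi(x)\|^2}.$$
Consider $\hat G+\Phi$ at a point with $s_T<0.96$. If $\|v-\Xi(x)\|\ge\varepsilon_1$, moving $v$ towards $\Xi(x)$ gives slope at most $-2\sqrt2P+P\le-1$.

Otherwise, move $x$ along the unit descent direction of $F$ while keeping $v-\Xi(x)$ constant. This curve is feasible and has speed at most $2P$. The derivative along it is at most $-\varepsilon_0+2P^2\varepsilon_1=-\varepsilon_0/2$. In both cases there is a tangent unit direction of slope at most $-\varepsilon_0/(4P)$.

The Hessian of $\hat G$ is $\lesssim1$. Hence $\tilde G=\hat G+\alpha\|(x,v)\|^2$ is convex on $X\times Y$ for some $\alpha\lesssim1$. Choose $W\ge1$ larger than $|\tilde G|$ and $\|\nabla\tilde G\|$ on $X\times Y$, and define
$$\Gamma=\{(x,v,\varsigma):\ (x,v)\in X\times Y,\ \tilde G(x,v)\le W\varsigma\le W\},\qquad f=\Phi(x,v)-\alpha\|(x,v)\|^2+W\varsigma .$$
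The set $\Gamma$ is compact and convex, and it depends only on the code.

On the graph $W\varsigma=\tilde G$ we have $f=\hat G+\Phi$, and lifting a direction to the graph at most doubles its length. Above the graph, decreasing $\varsigma$ gives slope $-W$. Hence, for large $C_0$, no point with $s_T<0.96$ is $(1/w)$-stationary.

Let $x_0$ be the point of the graph over $(0,\Xi(0))$. Its gap is $\lesssim2^J$. The dimension is $\lesssim D\lesssim2^h$, and we reach dimension $n$ by adding coordinates that are fixed at zero.

*Counting calls.* Fix the random seed of an algorithm that makes at most $2^J\le T-1$ calls. A player simulates its $i$th call in round $i$. The test vectors are the $y_r$ of the queried point. For each type and each $\gamma\le i$, the functionals are the entries of the contractions of $H_\gamma$ with the arguments in (16), with at most $q$ slots left free. There are at most $(2m)^pD^q$ of them for each $\gamma$.

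These values and $u_0,\dots,u_i$ determine the oracle's answer for $f$ with the terms $\gamma>i$ deleted. The player passes that answer to the algorithm. In round $T$, the player names the component $y_{r(T)}$ of the output as a test vector.

On the event in Lemma 4(i), every test vector $y$ from round $i$ satisfies $\|y-u_\gamma\|^2\ge\|u_\gamma\|^2-1/4>0.4$ for all $\gamma>i$. The deleted terms therefore vanish near each query, and the simulation is exact. On the same event, a feasible output has $s_T<0.96$.

Conditionally on regularity, the algorithm thus succeeds with probability at most $0.01/0.89<1/2$. Averaging over the seed completes the proof. □

We can now prove the main result.

**Theorem 7.** *Let $1\le q<p$. There is a constant $C$, depending only on $p$, with the following property. Let $L\ge0$ and $\Delta,\varepsilon>0$, and suppose that $N$ in (3) satisfies $N\ge C$ and $n\ge(\log N)^C$. Then there are a compact convex set $\Gamma\subset\mathbb R^n$ and $x_0\in\Gamma$ such that every randomized algorithm solving all objectives satisfying A1 and A2 needs at least $N/(\log N)^C$ oracle calls of order $q$.*

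**Proof.** Put $N_0=L^{1/p}\Delta\varepsilon^{-(p+1)/p}$, and apply Lemma 6 with
$$w=(\log_2N)^{C_0},\qquad h=\lfloor\log_2(n/w)\rfloor,\qquad J=\big\lfloor\log_2\big(N/(2w)^{d+4}\big)\big\rfloor .$$
Replace $f$ by $af(\cdot/b)$, $\Gamma$ by $b\Gamma$ and $x_0$ by $bx_0$, where $a=\Delta/(w2^J)$ and $b=a/(w\varepsilon)$. The gap bound becomes $\Delta$ and the tolerance becomes $\varepsilon$. It remains to check A1.

If $n^d\ge N/2$, then $2^{dh}\ge N/(2(2w)^d)\ge w2^J$. The objectives are then polynomials of degree at most $p$, so A1 holds.

Otherwise $n^\beta N_0\ge N/2$. Since $\beta\le d$, this gives $2^{h\beta}N_0\ge w^32^J$. The new Lipschitz constant is at most
$$w^{2p+2}\,2^{p(J-h\beta)}\,\frac{\varepsilon^{p+1}}{\Delta^p}\le N_0^p\,\frac{\varepsilon^{p+1}}{\Delta^p}=L .$$
In both cases, more than $2^J\ge N/(2(2w)^{d+4})$ calls are needed. □

**Corollary 8.** *Let $p=2$ and $q=1$, and require in addition that $\nabla f$ be $L_1$-Lipschitz. With $N'$ as in (4), $C(1+N')$ calls suffice on every closed set. If $N'\ge C$ and $n\ge(\log N')^C$, then $N'/(\log N')^C$ calls are necessary on some compact convex set.*

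**Proof.** For the upper bound, use Theorem 2 with $p=1$ or $p=2$, whichever is better. For the lower bound, repeat the preceding proof with $N'$ in place of $N$. This is possible because $n\ge N'/2$ or $\sqrt n\,N_0\ge N'/2$. The rescaled Hessians have norm at most $w^42^J\varepsilon^2/\Delta\le L_1$. □

**Remark 2.** Corollary 8 applies to every version of the model algorithm of [10] whose matrices are built from function values and gradients, whatever the non-monotone parameters. It also shows that, in the stated range, the bound of [8, Corollary 4.6] is optimal for general convex constraints up to logarithmic factors.

### 4.4. Application to least squares with clustered singular values

If $A$ has two distinct singular values, the block Krylov spaces of $A^TA$ used in [10] stop growing after two steps. The next result shows that two tight clusters give no comparable guarantee on general domains. Recall that every strongly convex quadratic equals $\frac12\|Ax-b\|^2$ up to a constant.

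**Corollary 9.** *Let $0<\omega\le1/4$ and $N_1=\min\{n,L_1\Delta/\varepsilon^2\}\ge C$. There are a compact, generally nonconvex, set in $\mathbb R^n$ and a family of strongly convex quadratics satisfying A2 with the following properties. Every Hessian eigenvalue is within $\omega L_1$ of $L_1/2$ or of $L_1$. Every algorithm solving the family needs at least*
$$\frac{N_1}{(\log N_1)^C\log(1/\omega)}$$
*oracle calls of order one.*

**Proof.** Apply Corollary 8 with $L=0$, dimension $\lfloor(n-1)/2\rfloor$, gradient constant $L_1/8$ and tolerance $2\varepsilon$. This gives a set $\Gamma$ and quadratics $f$ whose Hessians $B$ satisfy $\|B\|\le L_1/8$.

A Taylor polynomial $P$ of degree $O(\log(1/\omega))$ approximates $(L_1^2/16-\lambda^2)^{1/2}$ within $\omega L_1$ for $|\lambda|\le L_1/8$. Define
$$\tilde f(x,x',z)=f(x)+x'^TP(B)x-\tfrac12x'^TBx'+\tfrac{3L_1}8\big(\|x\|^2+\|x'\|^2\big)+\tfrac{L_1}2z^2 .$$
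Its Hessian has the eigenvalues $L_1$ and $3L_1/4\pm(\lambda^2+P(\lambda)^2)^{1/2}$, where $\lambda$ runs over the eigenvalues of $B$. These lie in the required clusters.

Take the domain $\{(x,0,(R^2-\frac34\|x\|^2)^{1/2}):x\in\Gamma\}$. On it, $\tilde f-f$ is constant. For large $R$, lifting a tangent vector at most doubles its length. So an $\varepsilon$-stationary point of $\tilde f$ yields a $2\varepsilon$-stationary point of $f$.

Finally, $Bv=\nabla f(v)-\nabla f(0)$. Hence each call to $\tilde f$ can be simulated by $O(\log(1/\omega))$ calls to $f$. □

## 5. Conclusions

For fixed orders $1\le q<p$, large $N$, and dimension at least a fixed power of $\log N$, we have determined the worst-case oracle complexity of finding stationary points on arbitrary closed sets, up to logarithmic factors. It is attained by refreshing the derivative of order $q+i$ once every $n^i$ iterations. Compact convex sets are already as hard as arbitrary closed sets, again up to logarithms.

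The results count oracle calls only, and the subproblems of Algorithm 1 may be expensive. The lower bound concerns specially constructed domains. It does not settle the dependence on $n$ for boxes, Stiefel manifolds or other particular sets. We also leave open the exact logarithmic factors and the case $q=0$.
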